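\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\flr}[1]{\left\lfloor #1\right\rfloor}
\newcommand{\inp}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\algname}[1]{{\sf #1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{protocol}{Protocol}
\newtheorem{method}{Method}

\title{Tight Time Complexities of Variance Reduction\\ with Arbitrary Computation Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

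\begin{document}
\maketitle

\begin{abstract}
We determine the optimal time complexity of parallel nonconvex stochastic optimization with mean-squared smooth stochastic gradients when the speeds of the workers change arbitrarily over time. Let the objective be $L$-smooth with initial gap $\Delta$, and let the gradient noise be $\delta$-Lipschitz in mean square. The complexity is the longest time that an adversary can keep the workers collecting batches, when a batch of size $b$ costs it $1/L+\sqrt b/\delta$ out of a budget $\Delta/\eps$. The lower bound holds for all randomized algorithms. It is matched, up to a universal constant in $\eps$, by a new method, \algname{Dyadic SGD}, which estimates second differences of the gradient on all dyadic scales at once. On some dynamics the method improves the guarantees of \algname{PAGE} and momentum variance reduction by a polynomial factor. Without a forecast of the speeds it loses at most a logarithm, and only a constant on elastic clusters. For heterogeneous data the same formula is tight up to a logarithmic factor. The known complexities of \algname{Rennala SGD} and \algname{Malenia SGD} are the case $\delta=\infty$.
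\end{abstract}

\section{Introduction}

Large models are trained on hardware whose capacity changes during the run. Machines are preempted and shared, and devices join and leave. \citet{tyurin2025} described all such behavior by the \emph{universal computation model} and found the optimal time complexities for stochastic gradients of bounded variance. The resulting prescription is simple: whatever the workers do, collect a batch of one fixed size and take a gradient step.

That result relies on hard instances whose noise changes abruptly between nearby points. In learning problems a stochastic gradient is the gradient of a sample loss, and it typically varies continuously with the point. Variance reduction exploits this and is polynomially faster already with one worker. We ask how fast such problems can be solved under arbitrary computation dynamics, and by which method.

\subsection{Problem setup}

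We consider $\min_{x\in\R^d}f(x)$ with the starting point $x^0=0$. The goal is an $\eps$-stationary point, a random $\bar x$ with $\E\norm{\nabla f(\bar x)}^2\le\eps$.

\begin{assumption}\label{ass:f}
$\nabla f$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.
\end{assumption}

There are $n$ workers and $q$ data sources, and $f=\frac1q\sum_{a=1}^qf_a$ with differentiable $f_a$. A worker attached to source $a$ computes stochastic gradients $g_a(x;\xi)$, $\xi\sim\mathcal D_a$.

\noindent\textbf{Homogeneous setup.} Here $q=1$, and all workers share the source.

\noindent\textbf{Heterogeneous setup.} Here $q=n$, and worker $i$ is attached to source $i$. As in \citet{tyurin2025}, only the average $f$ has to be $L$-smooth.

\begin{assumption}\label{ass:noise}
For all $a,x,y$, the noise $\zeta_a(x;\xi):=g_a(x;\xi)-\nabla f_a(x)$ satisfies
\[
\E\zeta_a(x;\xi)=0,\qquad \E\norm{\zeta_a(x;\xi)}^2\le\sigma^2,\qquad \E\norm{\zeta_a(x;\xi)-\zeta_a(y;\xi)}^2\le\delta^2\norm{x-y}^2,
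\]
where $\sigma\ge0$ and $\delta\in(0,\infty]$.
\end{assumption}

For $\delta=\infty$ the last condition is void. In the homogeneous setup, the usual mean-squared smoothness condition $\E\norm{g(x;\xi)-g(y;\xi)}^2\le\bar L^2\norm{x-y}^2$ allows us to take $L=\delta=\bar L$. Conversely, our assumptions imply it with $\bar L^2=L^2+\delta^2$. Thus the classical mean-squared smooth class is, up to constants, the case $\delta=L$.

\subsection{Related Work}

\textbf{Variance reduction with one worker.} For $\delta=L$ the optimal oracle complexity is $\Theta(\sigma^2/\eps+L\Delta/\eps+L\Delta\sigma/\eps^{3/2})$. The lower bound is due to \citet{arjevani2023}. The upper bounds use the recursive estimator of \citet{nguyen2017} and its relatives \algname{SPIDER} \citep{fang2018}, momentum variance reduction \citep{cutkosky2019}, and \algname{PAGE} \citep{li2021}. Estimators with several nested reference points appear in \citet{zhou2018} and, arranged in a binary tree, in \citet{asi2021}. These are the closest predecessors of our estimator. They use first differences of stochastic gradients.

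\textbf{Time complexities with fixed speeds.} \citet{tyurin2023} solved the case $\delta=\infty$ with \algname{Rennala SGD} and \algname{Malenia SGD}. \algname{Freya PAGE} \citep{tyurin2024freya} is an asynchronous variance-reduced method for finite sums, and is optimal when the number of summands is large compared with the number of workers.

\textbf{Time complexities with arbitrary dynamics.} \citet{tyurin2025} proved that \algname{Rennala SGD} and \algname{Malenia SGD} are optimal among zero-respecting algorithms when $\delta=\infty$. The heterogeneous lower bounds there use time-dependent oracles, and they either lose a logarithm or draw the local functions jointly with the oracle noise. The model has since been used for asynchronous SGD \citep{maranjyan2025}, synchronous SGD \citep{begunov2026}, and heavy-tailed noise \citep{wu2026}. Closest to our question, \citet{tovmasyan2026} combine momentum variance reduction with asynchronous batch collection in \algname{Rennala MVR} and give an upper bound in the universal model. To our knowledge, the optimal complexity for $\delta<\infty$ and time-varying speeds was unknown.

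\section{Contributions}

\noindent$\spadesuit$ We introduce a quantity $T(\eps)$ (Definition~\ref{def:T}) and prove that, in the homogeneous setup, the optimal time $T^*(\eps)$ satisfies
\begin{equation}\label{eq:main}
T(C\eps)\le T^*(\eps)\le T(\eps/C)
\end{equation}
for \emph{every} computation dynamics and all $\eps\le L\Delta/C$, where $C$ is a universal constant.

\smallskip
\noindent$\clubsuit$ The upper bound is attained by a new method, \algname{Dyadic SGD}. In general it uses the speeds to assign work. Without this knowledge it loses at most one logarithm. On an elastic cluster, whose size changes arbitrarily between rounds, it is optimal with no forecast.

\smallskip
\noindent$\diamondsuit$ In the heterogeneous setup we prove \eqref{eq:main} up to a logarithmic factor that disappears for $\delta=\infty$. In particular, both complexities of \citet{tyurin2025} hold for all randomized algorithms, with time-invariant oracles and with functions that do not depend on the noise.

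\smallskip
\noindent$\heartsuit$ We show that the \emph{order} in which computation arrives matters. Permuting the rounds of a periodic schedule can change the optimal time by a factor $\Omega((\sigma^2/\eps)^{1/6})$, although it changes the optimal time for $\delta=\infty$ by at most a constant (Example~\ref{ex:order}).

\section{Universal Computation Model}

Following \citet{tyurin2025}, worker $i$ has a nonrandom, locally integrable \emph{computation power} $v_i:[0,\infty)\to[0,\infty)$. We put $V_i(t):=\int_0^tv_i$. One computation takes one unit of work. Hence the workers of source $a$ can complete
\[
c_a(s,t):=\sum_{i\text{ attached to }a}\flr{V_i(t)-V_i(s)}
\]
computations inside $[s,t]$. A batch with $c_a$ samples from source $a$ has the \emph{size}
\[
H(c):=q^2\Big(\sum_{a=1}^q\frac1{c_a}\Big)^{-1},\qquad H(c):=0\text{ if some }c_a=0.
\]
Its \emph{average} is taken first within each source and then over the sources. If each sample has variance at most $\sigma^2$, the average has variance at most $\sigma^2/H(c)$. For $q=1$ the size is the number of samples. Let $W(s,t):=H(c(s,t))$, and for real $b\ge0$ let
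\[
N(s,b):=\min\{t\ge s:\ W(s,t)>b\}\qquad(\min\emptyset=\infty,\quad N(\infty,b)=\infty).
\]
This is the moment when a batch started at time $s$ exceeds size $b$. For $b=0$ it is the moment when every source has delivered one sample. The minimum exists because $W(s,\cdot)$ is a right-continuous step function. The function $N$ is nondecreasing in both arguments, and $N(s,b)>s$ for finite $s$.

\begin{definition}\label{def:T}
$T(\eps)$ is the supremum of $t_r$, where
\[
t_0=N(0,\sigma^2/\eps),\qquad t_k=N(t_{k-1},b_k)\quad(k=1,\dots,r),
\]
over all $r\ge0$ and all $b_1,\dots,b_r\in[0,\sigma^2/\eps]$ such that
\begin{equation}\label{eq:budget}
\sum_{k=1}^r\Big(\frac1L+\frac{\sqrt{b_k}}\delta\Big)\le\frac\Delta\eps.
\end{equation}
We call the left side of \eqref{eq:budget} the \emph{cost} of the sequence.
\end{definition}

For $\delta=\infty$ all batches cost the same, so the supremum is attained at $b_k\equiv\sigma^2/\eps$. Up to rounding and constants, this gives the two recursions of \citet{tyurin2025}. For $\delta<\infty$ the worst batch size changes along the run. One can read \eqref{eq:budget} as a covering problem: the time axis is covered by intervals, and each is charged for the square root of the work inside it, as in a Hausdorff content of dimension $1/2$.

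\section{Preliminaries}

Variance reduction evaluates one sample at several points. We use the multi-point oracle of \citet{arjevani2023} with three points.

\begin{protocol}\label{prot}
At any time $s$, an algorithm may submit up to three points to an idle worker $i$, attached to source $a$. At the first time $t$ with $V_i(t)-V_i(s)=1$, it receives $g_a(x;\xi)$ for each submitted $x$, with one fresh sample $\xi$. It may also stop a computation, and then receives nothing from it. Its decisions and its output are measurable functions of its own randomness and of the results received so far. It may know all parameters and all powers in advance.
\end{protocol}

Let $T^*(\eps)$ be the infimum of the times at which some algorithm outputs an $\eps$-stationary point on every problem, of any dimension, that satisfies Assumptions~\ref{ass:f} and~\ref{ass:noise}.

The number three is immaterial for \eqref{eq:main}. The lower bound proof works verbatim for any fixed number of points per computation, even if samples can be reused. If instead a unit of work buys a single evaluation and workers can share samples, then tripling the number of computations per job in Section~\ref{sec:time} gives the upper bound in \eqref{eq:main} with a three times larger constant.

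\section{Homogeneous Setup}

\begin{theorem*}[Informal Formulation of Theorem~\ref{thm:lower}]
No algorithm finds an $\eps$-stationary point before time $T(C\eps)$, even if it is randomized and knows the future powers.
\end{theorem*}

\begin{theorem}\label{thm:lower}
There is a universal constant $C$ with the following property. Consider the homogeneous setup with any powers and any $L,\Delta,\eps>0$, $\sigma\ge0$, $\delta\in(0,\infty]$ such that $C\eps\le L\Delta$. For every $t<T(C\eps)$ and every algorithm in Protocol~\ref{prot}, there is a problem satisfying Assumptions~\ref{ass:f} and~\ref{ass:noise} on which the output $\bar x$ at time $t$ has $\E\norm{\nabla f(\bar x)}^2\ge2\eps$.
\end{theorem}

\subsection{Optimal algorithm}

A matching method must cope with every sequence in \eqref{eq:budget}, so it works with all batch sizes at once. Fix sizes $S_0\le\dots\le S_J$ and put $x^k:=x^0$ for $k<0$. For $m\ge0$, \emph{job $(j,m)$} is a batch of size greater than $S_j$. We call $j$ its \emph{scale}. For $j<J$, its result $D_j(m)$ is the batch average of the second differences
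\[
g_a(x^{m2^j};\xi)-2g_a(x^{(m-1)2^j};\xi)+g_a(x^{(m-2)2^j};\xi).
\]
For $j=J$, its result $Y(m)$ is the batch average of $g_a(x^{m2^J};\xi)$. The job opens when $x^{m2^j}$ is known, and it is not needed until $x^{(m+1)2^j}$ is formed. Large jobs therefore run in the background while small ones move the iterate.

At iteration $k$, put
\[
m_j:=\flr{(k+1)/2^j}-1,\qquad u_j:=k/2^j-m_j\in[0,2).
\]
The estimator is
\begin{equation}\label{eq:est}
g^k:=(1+u_J)Y(m_J)-u_JY(m_J-1)+\sum_{j<J}e_j^k,
\end{equation}
where, with $m=m_j$ and $u=u_j$,
\begin{equation}\label{eq:corr}
e_j^k:=\begin{cases}
(1+u)D_j(m)+\frac{1+u}2D_j(m-1),&m\text{ odd},\\[2pt]
(1+u)D_j(m)+(2+u)D_j(m-1)+\frac{2+u}2D_j(m-2),&m\text{ even}.
\end{cases}
\end{equation}
The first two terms of \eqref{eq:est} extrapolate the gradient linearly from the coarsest grid. The term $e_j^k$ corrects the extrapolation from grid $2^{j+1}$ to the one from grid $2^j$.

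\begin{method}[\algname{Dyadic SGD}]\label{meth}
Input: stepsize $\gamma$, number of iterations $K$, sizes $S_0,\dots,S_J$.
\begin{enumerate}
\item Collect a batch of size greater than $S_J$ at $x^0$. Set $Y(-1)$ and $Y(-2)$ to its average. Set $D_j(m)=0$ for $m<0$.
\item For $k=0,\dots,K-1$:
\begin{enumerate}
\item open job $(j,k/2^j)$ for every $j\le J$ with $2^j\mid k$;
\item wait for the \emph{due} jobs, that is, those with $(m+1)2^j=k+1$;
\item set $x^{k+1}=x^k-\gamma g^k$.
\end{enumerate}
\item Output $x^k$ for a uniformly random $k\in\{0,\dots,K-1\}$.
\end{enumerate}
\end{method}

The method stores $O(J+1)$ vectors. Let $\Lambda:=\log_2\big(2+\frac{\sigma^2L^2}{\delta^2\eps}\big)$. Given $\kappa\ge1$, we use
\begin{equation}\label{eq:params}
\gamma=\frac1{2L},\quad K=\Big\lceil\frac{8L\Delta}\eps\Big\rceil,\quad
J=\min\Big\{j\ge0:\frac{26\sigma^2}\eps\le3600\,\kappa\,4^j\frac{\delta^2}{L^2}\Big\},\quad S_j=4^{j-J}\,\frac{26\sigma^2}\eps.
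\end{equation}
Directly from the definition of $J$,
\begin{equation}\label{eq:facts}
J+1\le\Lambda,\qquad\frac{\sqrt{S_j}}\delta\le\frac{60\sqrt\kappa\,2^j}L,\qquad\text{and}\qquad S_0>\frac{900\,\kappa\,\delta^2}{L^2}\ \text{ if }J\ge1.
\end{equation}
For $\delta=\infty$ we get $\Lambda=1$ and $J=0$, and the method is SGD with a fixed batch size.

\begin{theorem}\label{thm:iter}
Let Assumptions~\ref{ass:f} and~\ref{ass:noise} hold. Use \eqref{eq:params} with $\kappa=1$ in the homogeneous setup and $\kappa=\Lambda$ in the heterogeneous setup. If the assignment of computations to jobs is nonrandom, then Method~\ref{meth} satisfies $\frac1K\sum_{k<K}\E\norm{\nabla f(x^k)}^2\le\eps$.
\end{theorem}

It remains to assign workers to jobs. We call the dynamics an \emph{elastic cluster} if in each round $[r-1,r)$, $r=1,2,\dots$, some $n_r\ge0$ workers have power $1$ and the others have power $0$. The sequence $(n_r)$ is arbitrary.

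\begin{theorem}\label{thm:time}
Consider the homogeneous setup, the parameters of Theorem~\ref{thm:iter}, and $\eps\le L\Delta$.
\begin{enumerate}
\item[(i)] For any powers, there is an assignment, computed from the powers, with which Method~\ref{meth} finishes by time $T(\eps/1125)$.
\item[(ii)] On an elastic cluster, the same bound holds for the following rule. At the start of each round, give the available workers to the open jobs in increasing order of scale, giving each job at most as many as it still needs.
\item[(iii)] For any powers, Method~\ref{meth} finishes by time $T(\eps/(549\Lambda))$ if all workers collect the due jobs one after another. This rule uses no information about the powers.
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:lower}, \ref{thm:iter} and~\ref{thm:time}(i) prove \eqref{eq:main}. The constant multiplies the accuracy and not the time, just as it sits inside the recursion in \citet{tyurin2025}. This is natural, because the powers may vanish for arbitrarily long periods. The following examples are proved in Section~\ref{sec:examples}.

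\begin{example}[Fixed Computation Model]\label{ex:fixed}
Let the powers be constant, and put $\tau(b):=N(0,b)$. Then
\[
T(\eps)=\Theta\Big(\tau(\sigma^2/\eps)+\frac\Delta\eps\sup_{0\le b\le\sigma^2/\eps}\frac{\tau(b)}{1/L+\sqrt b/\delta}\Big).
\]
For $n$ workers of power $1$, $\delta=L$ and $\eps\le L\Delta$, this is the familiar $\Theta\big(\frac{\sigma^2}{n\eps}+\frac{L\Delta}\eps+\frac{L\Delta\sigma}{n\eps^{3/2}}\big)$.
\end{example}

\begin{example}[Bursts on All Scales]\label{ex:ruler}
Let $\delta=L$, $\sigma^2/\eps=4^h$ with $h$ a large multiple of $3$, and $Q:=L\Delta/\eps\ge2^h$. Consider the elastic cluster with $n_r=\gcd(r,2^h)^2$, that is, $1,4,1,16,1,4,1,64,\dots$ Then
\[
T^*(\eps)=\Theta(Q),
\]
as if there were no noise. With batches collected one after another, the standard guarantees give at best order $Q(\sigma^2/\eps)^{1/6}$ for \algname{PAGE}, $Q(\sigma^2/\eps)^{1/4}$ for momentum variance reduction, and $Q(\sigma^2/\eps)^{1/2}$ for \algname{Rennala SGD}.
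\end{example}

\begin{example}[The Order Matters]\label{ex:order}
In Example~\ref{ex:ruler}, sort the $2^h$ rounds of each period by increasing $n_r$. Then $T^*(\eps)=\Omega(Q(\sigma^2/\eps)^{1/6})$. For $\delta=\infty$, both orders have $T^*(\eps)=\Theta(Q(\sigma^2/\eps)^{1/2})$.
\end{example}

\section{Heterogeneous Setup}

Now $W(s,t)=n^2\big(\sum_{i}\flr{V_i(t)-V_i(s)}^{-1}\big)^{-1}$, and Definition~\ref{def:T} is otherwise unchanged.

\begin{theorem}\label{thm:lower_het}
Theorem~\ref{thm:lower} holds in the heterogeneous setup with the same constant $C$.
\end{theorem}

\subsection{Nearly optimal method}

\begin{theorem}\label{thm:time_het}
Consider the heterogeneous setup, the parameters of Theorem~\ref{thm:iter}, and $\eps\le L\Delta$. If all workers collect the due jobs one after another, then Method~\ref{meth} finishes by time $T(\eps/(549\Lambda^{3/2}))$.
\end{theorem}

Thus $T(C\eps)\le T^*(\eps)\le T(\eps/(549\Lambda^{3/2}))$, and the method needs no information about the powers. The gap does not depend on $n$ or on the dynamics. It is a constant when $\delta\ge L\sigma/\sqrt\eps$.

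\section{Conclusion}

With smooth noise and arbitrary computation dynamics, no single batch size describes the complexity. It is given by the worst sequence of batch sizes under the budget \eqref{eq:budget}, and it is attained by a method that runs all scales concurrently. Two logarithmic gaps remain open. We do not know whether a method without a forecast must lose an unbounded factor on general dynamics, or whether $T(\eps)$ is exact up to constants in the heterogeneous setup for all $\delta$. Also, as in \citet{tyurin2025}, our hard oracles are unbiased vector fields and need not be gradients of sample losses.

\appendix

\section{Proof Techniques}

\subsection{Upper bounds}

A multiscale estimator can lose a logarithm in two places. The first is the variance, since the errors of the $J$ scales add up. First differences of the noise can be large on all scales simultaneously. Second differences cannot, because a Lipschitz curve in a Hilbert space is nearly affine at most places and scales. Lemma~\ref{lem:bessel} is an elementary discrete form of this principle from harmonic analysis \citep[cf.][]{dorronsoro1985}. We apply it to the curve $k\mapsto\zeta(x^k;\cdot)$, so no higher-order smoothness is needed.

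The second is the time, since each scale on its own uses a constant fraction of the budget \eqref{eq:budget}. We let the scales overlap. The finishing time is then determined by one critical chain of jobs. Their iteration ranges are disjoint, so the whole chain fits the budget.

\subsection{Lower bounds}

We turn a sequence $(b_k)$ into a chain in the style of \citet{carmon2020} and hide its next link with noise, as in \citet{arjevani2023}. Noise that hides a link from $b$ samples has amplitude about $\sqrt{b\eps}$. Switching it on takes a distance $\sqrt{b\eps}/\delta$, along which $f$ drops by $\eps\sqrt b/\delta$. This explains the cost in \eqref{eq:budget} and forces links of different lengths.

Each link is designed for one time window, so a lucky sample must not let the algorithm get ahead of schedule. A link is therefore a block of coordinates, and a sample reveals only one of them, much as in finite-sum lower bounds \citep{fang2018}. Progress is then bounded for every realization of the noise. The shares of the sources in a block are inversely proportional to their work, an idea taken from \citet{tyurin2025}.

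\section{Proof of Theorem~\ref{thm:iter}}

\begin{proof}
\textbf{(Step 1: the estimator is exact without noise.)} Fix $k$ and $j$. Put $y_r:=\nabla f(x^{r2^j})$ and $\bar D_j(r):=y_r-2y_{r-1}+y_{r-2}$. Let $\lambda_r$ be the affine function with $\lambda_r(r-1)=y_{r-1}$ and $\lambda_r(r)=y_r$. With $m=m_j$, $u=u_j$ and $v=m+u=k/2^j$, define
\[
P_j:=\lambda_m(v)=(1+u)y_m-uy_{m-1}.
\]
Since $m_0=k$ and $u_0=0$, we have $P_0=\nabla f(x^k)$.

Let $r'=2m_{j+1}$. This equals $m-1$ for odd $m$ and $m-2$ for even $m$. The vector $P_{j+1}$ is the value at $v$ of the affine function through $(r'-2,y_{r'-2})$ and $(r',y_{r'})$. Comparing slopes gives
\[
\lambda_r(v)-\lambda_{r-1}(v)=(v-r+1)\bar D_j(r),\qquad\lambda_{r'}(v)-P_{j+1}=\tfrac12(v-r')\bar D_j(r').
\]
We sum the first identity over $r'<r\le m$ and add the second. This shows that $P_j-P_{j+1}$ equals \eqref{eq:corr} with $\bar D_j$ in place of $D_j$. Since $P_0=P_J+\sum_{j<J}(P_j-P_{j+1})$, formula \eqref{eq:est} with exact values equals $\nabla f(x^k)$. The conventions for negative $m$ agree with $x^k=x^0$ for $k<0$. Hence $g^k-\nabla f(x^k)$ is a linear combination of the errors of the jobs and of the initial batch, with nonrandom coefficients.

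\textbf{(Step 2: the variance.)} Order the jobs by their opening index $m2^j$, with the initial batch first. The points of a job depend only on the samples of earlier jobs, and its own samples are fresh. So the errors are martingale differences, and they are orthogonal in $L^2$.

Each $Y(m)$ has mean squared error at most $\eps/26$, and the two coefficients in \eqref{eq:est} are at most $3$ and $2$ in absolute value. Their contribution is at most $13\cdot\eps/26=\eps/2$. If $m_J=-1$, the two terms merge into one with coefficient $1$, and the bound still holds.

A result $D_j(m)$ takes each of the three positions in \eqref{eq:corr} for at most $2^j$ values of $k$. The coefficients there are at most $3$, $4$ and $2$. Therefore
\begin{equation}\label{eq:var}
\sum_{k<K}\E\|g^k-\nabla f(x^k)\|^2\le\frac{K\eps}2+29\sum_{j<J}2^j\sum_m\E\|D_j(m)-\bar D_j(m)\|^2,
\end{equation}
where $m\ge0$ and $(m+1)2^j\le K$. Put $X:=\sum_{k<K}\E\|x^{k+1}-x^k\|^2$. We claim that the last term of \eqref{eq:var} is at most $2L^2X$. We may assume $J\ge1$.

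\emph{Homogeneous setup.} View $Z_k:=\zeta_1(x^k;\cdot)$, $0\le k\le K$, as elements of the Hilbert space $L^2(\mathcal D_1;\R^d)$. Put $Z_k=Z_0$ for $k<0$ and $Z_k=Z_K$ for $k>K$. The conditional variance of $D_j(m)$ is at most
\[
\frac{\|Z_{m2^j}-2Z_{(m-1)2^j}+Z_{(m-2)2^j}\|^2}{4^jS_0}.
\]
We apply Lemma~\ref{lem:bessel} to every realization of the iterates and use $\|Z_{k+1}-Z_k\|\le\delta\|x^{k+1}-x^k\|$. The last term of \eqref{eq:var} is then at most $1450\,\delta^2X/S_0$, which is at most $2L^2X$ by \eqref{eq:facts}.

\emph{Heterogeneous setup.} By Assumption~\ref{ass:noise} and the Cauchy--Schwarz inequality, a single second difference from any source has conditional variance at most
\[
2\delta^2\,2^j\sum_{k=(m-2)2^j}^{m2^j-1}\|x^{k+1}-x^k\|^2.
\]
Averaging divides this bound by at least $4^jS_0$, and each $k$ occurs for at most two values of $m$. So the last term of \eqref{eq:var} is at most $116J\delta^2X/S_0$, which is at most $2L^2X$ by \eqref{eq:facts} with $\kappa=\Lambda$.

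\textbf{(Step 3: descent.)} By $L$-smoothness and $x^{k+1}=x^k-\gamma g^k$,
\[
f(x^{k+1})\le f(x^k)-\frac\gamma2\|\nabla f(x^k)\|^2-\Big(\frac1{2\gamma}-\frac L2\Big)\|x^{k+1}-x^k\|^2+\frac\gamma2\|g^k-\nabla f(x^k)\|^2.
\]
We multiply by $2/\gamma=4L$, sum over $k$, and take expectations:
\[
\sum_{k<K}\E\|\nabla f(x^k)\|^2\le4L\Delta-2L^2X+\frac{K\eps}2+2L^2X\le K\eps.\qedhere
\]
\end{proof}

\section{Proof of Theorems~\ref{thm:time} and~\ref{thm:time_het}}\label{sec:time}

Since $\eps\le L\Delta$, we have $K\le9L\Delta/\eps$. All assignments below are nonrandom.

\begin{proof}[Proof of Theorem~\ref{thm:time}(iii) and Theorem~\ref{thm:time_het}]
The initial batch ends at $N(0,S_J)$. For each due job we restart all workers, so a job of scale $j$ started at time $s$ ends at $N(s,S_j)$. At most $K/2^j$ jobs of scale $j$ become due. By \eqref{eq:facts}, the sequence of their sizes has cost at most
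\[
\sum_{j\le J}\frac K{2^j}\cdot\frac{1+60\sqrt\kappa\,2^j}L\le\frac{61\sqrt\kappa\,\Lambda K}L\le\frac{549\sqrt\kappa\,\Lambda\Delta}\eps.
\]
All sizes are at most $26\sigma^2/\eps$. By Definition~\ref{def:T} and the monotonicity of $N$, the method finishes by time $T(\eps/(549\sqrt\kappa\Lambda))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}(i) and (ii)]
A job of scale $j$ needs $B_j:=\flr{S_j}+1$ computations. Its \emph{subtree} consists of itself and the jobs of smaller scale that open in iterations $m2^j,\dots,(m+1)2^j-1$. The subtree needs
\[
M_j:=\sum_{l\le j}2^{j-l}B_l\le2S_j+2^{j+1}
\]
computations.

\textbf{(Step 1: the critical chain.)} Suppose that $t_0=N(0,S_J)$ and
\begin{equation}\label{eq:rec}
t_k\le\max_{j\le J,\ 2^j\mid k}N(t_{k-2^j},2M_j)\qquad(k=1,\dots,K).
\end{equation}
We claim that $t_K\le T(\eps/1125)$. Follow the maximizers back from $k=K$ to $k=0$. This gives scales $j_1,\dots,j_r$ with $\sum_l2^{j_l}=K$, such that $t_K$ is at most the result of applying $N(\cdot,2M_{j_1}),\dots,N(\cdot,2M_{j_r})$ to $t_0$ in turn.

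In the homogeneous setup, $W$ is integer-valued and $W(s,s'')\ge W(s,s')+W(s',s'')$. Starting from $s$, apply $N(\cdot,4S_j)$ once and then $N(\cdot,0)$ another $4\cdot2^j$ times. If the resulting time $s'$ is finite, then $W(s,s')>4S_j+4\cdot2^j\ge2M_j$. Hence $N(s,2M_j)\le s'$. By \eqref{eq:facts}, these batches cost at most $125\cdot2^j/L$. We substitute them for each element of the chain. The total cost is at most $125K/L\le1125\Delta/\eps$, and all sizes are at most $104\sigma^2/\eps$. The claim follows.

\textbf{(Step 2: part (i).)} Define $t_k$ by \eqref{eq:rec} with equality. The term $j=0$ shows that the sequence is nondecreasing, and we may assume $t_K<\infty$. The method will form $x^k$ at time $t_k$. It suffices to place the computations of each job with $(m+1)2^j\le K$ inside its window $[s,s']=[t_{m2^j},t_{(m+1)2^j}]$. By construction, $W(s,s')>2M_j$.

A computation of worker $i$ occupies an open unit interval of the work axis $V_i$. It can be run inside $[s,s']$ if this interval lies in $[V_i(s),V_i(s')]$, and computations with disjoint intervals do not conflict. We place the jobs in increasing order of scale. For a job of scale $j$, consider the $W(s,s')$ slots
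\[
(V_i(s)+l-1,\ V_i(s)+l),\qquad1\le l\le\flr{V_i(s')-V_i(s)},\quad 1\le i\le n.
\]
Among the computations placed so far, only the $M_j-B_j$ from its subtree can meet these slots, since the other windows do not overlap $(s,s')$. Each of them meets at most two slots. More than $2M_j-2(M_j-B_j)\ge B_j$ slots remain free, and we take $B_j$ of them. Step 1 finishes the proof.

\textbf{(Step 3: part (ii).)} Let $t_0=N(0,S_J)$ be the end of the initial batch, and let $t_k$ be the time at which the rule forms $x^k$. These times are integers or infinite, and so is $N(s,b)$ for integer $s$. Suppose $t_{k-1}<\infty$. Among the jobs due in iteration $k-1$, take one that finishes last, at time $t_k$. Let $j$ be its scale and $s=t_{k-2^j}$.

In every round after $s$ at whose end this job is incomplete, all available workers serve its subtree. Thus $W(s,s')<M_j$ for all integers $s'\in[s,t_k)$. This gives $t_k\le N(s,M_j)$, so \eqref{eq:rec} holds. It holds trivially if $t_{k-1}=\infty$. Step 1 applies.
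\end{proof}

\section{Proof of Theorems~\ref{thm:lower} and~\ref{thm:lower_het}}

\begin{proof}
We treat both setups together. Put $\eps'=C\eps$, where $C$ is chosen in Step 7. The notation $O(\cdot)$ hides only universal constants that do not depend on $C$.

\textbf{(Step 1: links.)} Since $t<T(\eps')$, some sequence in Definition~\ref{def:T} ends after $t$. Give its initial batch, of size $\sigma^2/\eps'$, the length $1$. Give every other batch, of size $b$, the length $\ell=1+L\sqrt b/\delta$. Before a batch of length $\ell$, insert batches of size $0$ whose lengths are the powers $2,4,8,\dots$ smaller than $\ell$. Their total length is less than $2\ell$, and inserting them can only delay the end.

Call the resulting pairs $(b_k,\ell_k)$, $k\ge1$, \emph{links}. Put $\tau_0=0$ and $\tau_k=N(\tau_{k-1},b_k)$, and keep the links up to the first index $r$ with $\tau_r>t$. Using $\eps'\le L\Delta$, we have
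\begin{equation}\label{eq:links}
\ell_k\ge1,\qquad b_k\le\frac{\sigma^2}{\eps'},\qquad\sum_k\ell_k\le\frac{4L\Delta}{\eps'},\qquad\text{and for }k\ge2:\quad\ell_k\le2\ell_{k-1},\quad\sqrt{b_k}\le\frac\delta L\ell_k.
\end{equation}
Let $c_{k,a}$ be the largest value of $c_a(\tau_{k-1},s)$ over $s\in[\tau_{k-1},\tau_k)$ with $s\le t$. These functions of $s$ are nondecreasing, bounded and integer-valued, so a single $s$ attains all $q$ maxima. Hence $H_k:=H(c_{k,1},\dots,c_{k,q})\le b_k$.

Link $k$ gets a block of coordinates. Each coordinate $p$ has an owner among the sources and a weight $\omega_p>0$.
\begin{itemize}
\item If some $c_{k,a}=0$, the block is a single coordinate of weight $1$, owned by one such source $a$.
\item Otherwise, each source $a$ owns $8c_{k,a}$ coordinates of weight $H_k/(8q^2c_{k,a}^2)$.
\end{itemize}
In both cases the weights of the block sum to $1$, and
\begin{equation}\label{eq:weight}
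\text{a set with at most $c_{k,a}$ coordinates of each source $a$ in block $k$ has weight at most }\tfrac18.
\end{equation}

\textbf{(Step 2: the functions.)} Fix nondecreasing $C^\infty$ functions $\chi,\Phi:\R\to[0,\infty)$ with compactly supported derivatives, such that $\chi=0$ on $(-\infty,1]$, $\chi=1$ on $[2,\infty)$, and $\Phi'=1$ on $[-2,2]$. For a vector $z$ and a coordinate $p$ in block $k$, put $y_p:=z_p/(\ell_k\sqrt{\omega_p})$. Call $p$ \emph{small} at $z$ if $|y_p|\le1$, and \emph{large} otherwise. For $\psi\in\{\chi,\Phi\}$ let $[\psi]_k^\pm:=\sum_{p\in\text{block }k}\omega_p\psi(\pm y_p)$. Define the gates
\[
G_1^+:=1,\qquad G_1^-:=0,\qquad G_k^\pm:=\chi\big(8[\chi]_{k-1}^\pm\big)\quad(2\le k\le r+1),\qquad G_k:=G_k^++G_k^-\in[0,2].
\]
If $G_{k+1}>0$ with $k\ge1$, then the large coordinates of block $k$ have weight greater than $1/8$. Put
\begin{align*}
F_a(z)&:=q\sum_{k=1}^r\ell_k\sum_{\substack{p\in\text{block }k\\ \text{owned by }a}}\omega_p\big(G_k^-\Phi(-y_p)-G_k^+\Phi(y_p)\big),\\
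F(z)&:=\frac1q\sum_aF_a(z)=\sum_{k=1}^r\ell_k\big(G_k^-[\Phi]_k^--G_k^+[\Phi]_k^+\big).
\end{align*}
We need three properties.

(F1) \emph{$F$ is $O(1)$-smooth, $|F|=O(L\Delta/\eps')$, and $\Gamma:=\sup\norm{\nabla F}<\infty$.} The gradient of $[\psi]_k^\pm$ has entries $\pm\sqrt{\omega_p}\psi'(\pm y_p)/\ell_k$, so its norm is $O(1/\ell_k)$. The Hessian is diagonal with entries $\psi''(\pm y_p)/\ell_k^2$. Since $1/\ell_{k-1}\le2/\ell_k$, the gates $G_k^\pm$ also have gradient $O(1/\ell_k)$ and Hessian $O(1/\ell_k^2)$. Thus the $k$th term of $F$ has value $O(\ell_k)$, gradient $O(1)$ and Hessian $O(1/\ell_k)$. Terms with indices of the same parity depend on disjoint variables. Now use \eqref{eq:links}.

(F2) \emph{If $p$ is a small coordinate of block $k$, then $\partial_pF_a=-q\sqrt{\omega_p}\,G_k$ when $a$ owns $p$, and $\partial_pF_a=0$ otherwise.} Indeed, $\chi'(\pm y_p)=0$ and $\Phi'(\pm y_p)=1$.

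(F3) \emph{If $G_{r+1}(z)=0$, there is a vector $e$ with $\norm e\le1$, $\inp e{\nabla F(z)}\le-\frac12$ and $|\inp ez|\le2\ell_{\max}$, where $\ell_{\max}=\max_k\ell_k$.} If the coordinates of block $k$ with $|y_p|>2$ have weight greater than $1/2$, then one of $[\chi]_k^\pm$ exceeds $1/4$, and $G_{k+1}\ge1$. Hence there is a first block $k\le r$ in which $E=\{p:|y_p|\le2\}$ has weight at least $1/2$, and this block has $G_k\ge1$. Every term of $F$ is nonincreasing in every coordinate. Keeping only the $k$th term gives $\partial_pF\le-\sqrt{\omega_p}$ for $p\in E$. Take $e_p=\sqrt{\omega_p}$ on $E$ and $e_p=0$ elsewhere.

\textbf{(Step 3: the noise.)} Let $d_{k,a}$ be the number of coordinates of block $k$ owned by $a$. A sample $\xi$ of source $a$ picks one of them, $\xi_k$, uniformly for every $k$ with $d_{k,a}>0$. Let $\eta_{k,a}(\xi)$ have the entries $q\sqrt{\omega_p}\,(1-d_{k,a}\mathbf 1[p=\xi_k])$ on these coordinates and $0$ elsewhere. It has mean zero. It vanishes if $d_{k,a}\le1$, and otherwise
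\[
\norm{\eta_{k,a}(\xi)}^2=q^2\omega_pd_{k,a}(d_{k,a}-1)\le8H_k\le8b_k.
\]
Put $A_k(z):=\sqrt{b_k}G_k(z)$ and $\bar A:=2\sigma/\sqrt{\eps'}$, so that $0\le A_k\le\bar A$. Define
\[
\theta_k:=\max\Big\{0,\ 1-\frac{\norm{(A_{k+1},\dots,A_r)}}{\bar A}\Big\},\qquad\nu_a(z;\xi):=\sum_{k=1}^r\theta_kG_k\,\eta_{k,a}(\xi),\qquad w_a:=\nabla F_a+\nu_a.
\]
If $\sigma=0$, all $\eta_{k,a}$ vanish, and we set $\theta_k=1$. We claim that, for all $\xi$,
\begin{equation}\label{eq:noise}
\norm{\nu_a(z;\xi)}^2\le\frac{64\sigma^2}{\eps'},\qquad\norm{\nu_a(z;\xi)-\nu_a(z';\xi)}\le O(\delta/L)\norm{z-z'}.
\end{equation}
Assume $\sigma>0$. The first index $k$ with $\theta_k>0$ has $A_k\le\bar A$ and $\sum_{l>k}A_l^2<\bar A^2$. Hence $\sum_{k:\theta_k>0}A_k^2\le2\bar A^2$. The vectors $\eta_{k,a}$ have disjoint supports, so $\norm{\nu_a}^2\le8\sum_k\theta_k^2A_k^2\le16\bar A^2$. This is the first bound.

For the second, mark the values at $z'$ with primes. We have $|\theta_k-\theta_k'|\le\norm{A-A'}/\bar A$. If $\theta_k\ge\theta'_k$, write $\theta_kA_k-\theta_k'A_k'=\theta_k'(A_k-A_k')+(\theta_k-\theta_k')A_k$, and argue symmetrically otherwise. This gives
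\[
|\theta_kA_k-\theta_k'A_k'|\le|A_k-A_k'|+\frac{\norm{A-A'}}{\bar A}\max\big\{A_k\mathbf 1[\theta_k>0],\ A_k'\mathbf 1[\theta_k'>0]\big\}.
\]
The vector of these maxima has norm at most $2\bar A$. Therefore $\norm{\nu_a(z;\xi)-\nu_a(z';\xi)}\le3\sqrt8\norm{A-A'}$. The function $A_1$ is constant. For $k\ge2$, $A_k$ depends only on block $k-1$, and its Lipschitz constant is $O(\sqrt{b_k}/\ell_k)=O(\delta/L)$. This proves \eqref{eq:noise}.

By (F2) and the definition of $\nu_a$, the oracle has the following property.

(F4) \emph{Let $p$ be a small coordinate of block $k$ with $[w_a(z;\xi)]_p\ne0$. Then $a$ owns $p$ and $G_k(z)>0$. If moreover $G_l(z)=0$ for all $l>k$, then $\theta_k=1$ and hence $p=\xi_k$.}

\textbf{(Step 4: embedding in high dimension.)} We use a random embedding with the soft projection of \citet{carmon2020}. Let $U$ have one column $u_p\in\R^d$ for each coordinate, with independent $\mathcal N(0,1/d)$ entries. For $R>0$ put
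\[
\alpha(x):=(1+\norm x^2/R^2)^{-1/2},\qquad\rho(x):=\alpha(x)x,\qquad z(x):=U^\top\rho(x),\qquad\lambda:=(2\Gamma+1)/R.
\]
Then $\norm\rho<R$. The Jacobian $\nabla\rho=\alpha(I-\rho\rho^\top/R^2)$ has norm at most $1$ and is $(3/R)$-Lipschitz. Define
\[
\varphi_a(x):=F_a(z(x))+\frac\lambda2\norm x^2,\qquad\varphi:=\frac1q\sum_a\varphi_a,\qquad\hat g_a(x;\xi):=\nabla\rho(x)\,U\,w_a(z(x);\xi)+\lambda x.
\]
The oracle $\hat g_a$ is unbiased for $\nabla\varphi_a$. Call $U$ \emph{good} if $\|U^\top U-I\|\le1/(20\Gamma+1)$. A good $U$ has $\norm U\le2$.

Let $U$ be good, and let $R$ be large enough, independently of $d$. By (F1) and \eqref{eq:noise}, there is a universal $C_1$ such that
\begin{itemize}
\item $\varphi$ is $C_1$-smooth, and $\varphi(0)-\inf\varphi\le C_1L\Delta/\eps'$;
\item the noise of $\hat g_a$ has squared norm at most $256\sigma^2/\eps'$ and is $(C_1\delta/L)$-Lipschitz.
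\end{itemize}
Indeed, $\lambda$ and the terms caused by the variation of $\nabla\rho$ tend to $0$ as $R\to\infty$. We also claim that
\begin{equation}\label{eq:grad}
G_{r+1}(z(x))=0\quad\Longrightarrow\quad\norm{\nabla\varphi(x)}\ge1/4.
\end{equation}
If $\norm x\ge R$, then $\norm{\nabla\varphi(x)}\ge\lambda R-2\Gamma=1$. Otherwise $\alpha\ge1/\sqrt2$, and for $e$ from (F3),
\[
\inp{Ue}{\nabla\varphi(x)}=\alpha\,\langle e,U^\top U\nabla F\rangle-\frac{\alpha\inp ez\inp\rho{U\nabla F}}{R^2}+\frac{\lambda\inp ez}\alpha
\le-\frac{0.45}{\sqrt2}+\frac{4\ell_{\max}\Gamma}R+3\lambda\ell_{\max}.
\]
For large $R$ this is at most $-0.3$. Since (F3) implies $\Gamma\ge1/2$, we have $\norm{Ue}^2\le12/11$. This proves \eqref{eq:grad}. We now fix $R$.

\textbf{(Step 5: coordinates cannot be guessed.)} Run any algorithm with the oracles $\hat g_a$ until time $t$. The \emph{relevant} points are those of the computations completed by time $t$, together with the output, which we regard as submitted at time $t$. A completed computation \emph{reveals} $p$ if, at one of its points, $p$ is small and $[w_a]_p\neq0$. Let $\mathcal E$ be the following event: whenever a coordinate is large at a relevant point submitted at time $s$, it was revealed by a computation completed by time $s$. We show that $\mathbb P(\mathcal E)\to1$ as $d\to\infty$, uniformly over algorithms.

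Fix $p$. Condition on the other columns of $U$, all samples, and the randomness of the algorithm. Let $s^*$ be the first time at which a computation with $[w_a]_p\ne0$ at one of its points is completed. List the points of the computations completed by time $\min\{s^*,t\}$, in order of completion. If $s^*\le t$, append the points submitted before $s^*$ that are still being processed. Otherwise append the output. The list has at most $P:=3(n+\sum_iV_i(t))+1$ entries.

Before $s^*$, the answers depend on $u_p$ only through its inner products with the listed points. So each entry, and whether it exists, is determined by the inner products of $u_p$ with the earlier entries. Apply the Gram--Schmidt process to the list. Given the past, the inner product of $u_p$ with each new direction is $\mathcal N(0,1/d)$. Hence the projection of $u_p$ onto the span of the list has expected squared norm at most $P/d$. The vector $\rho(x)$ is a multiple of $x$ with norm below $R$. By Markov's inequality, $p$ is small at all listed points with probability at least $1-PR^2/(d\,\omega_p)$.

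In that case, a relevant point at which $p$ is large was submitted no earlier than $s^*$, and a computation completed at $s^*$ reveals $p$. A union bound over the coordinates, whose number does not depend on $d$, proves the claim.

Also $\mathbb P(U\text{ is good})\to1$. So for large $d$ we can fix a good $U$ for which $\mathbb P(\mathcal E\mid U)\ge1/2$.

\textbf{(Step 6: progress is slow.)} Assume $\mathcal E$. Put $s_0=0$. For $1\le k\le r$, let $s_k$ be the first time at which a relevant point with $G_{k+1}>0$ is submitted, or $\infty$ if there is none.

Suppose $s_k<\infty$. Then coordinates of block $k$ with total weight greater than $1/8$ were revealed by computations completed by time $s_k$. By (F4), these computations started no earlier than $s_{k-1}$. They take positive time, so they started strictly before $s_k$. In particular, $s_0\le s_1\le\dots\le s_r$. It follows that $G_l=0$ for all $l>k$ at all points of these computations. By (F4) again, each of them reveals at most one coordinate of block $k$, and that coordinate is owned by its source.

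We show by induction that $s_k\ge\tau_k$. If $s_{k-1}\ge\tau_{k-1}$ and $s_k<\tau_k$, then $s_k\le t$, and source $a$ completes at most $c_{k,a}$ computations inside $[s_{k-1},s_k]$. By \eqref{eq:weight}, they reveal weight at most $1/8$, a contradiction.

Thus $s_r\ge\tau_r>t$. By \eqref{eq:grad}, the output has $\norm{\nabla\varphi}\ge1/4$.

\textbf{(Step 7: scaling.)} Put $\beta:=L/(8C_1\sqrt\eps)$ and
\[
f_a(x):=\frac{8\sqrt\eps}\beta\,\varphi_a(\beta x),\qquad g_a(x;\xi):=8\sqrt\eps\,\hat g_a(\beta x;\xi).
\]
Then $f$ is $L$-smooth and the noise is $\delta$-Lipschitz. The variance is at most $2^{14}\sigma^2/C$, and $f(0)-\inf f\le64C_1^2\Delta/C$. So Assumptions~\ref{ass:f} and~\ref{ass:noise} hold for $C=\max\{2^{14},64C_1^2\}$.

An algorithm for this problem is, after rescaling, an algorithm for the oracles $\hat g_a$. We apply Steps 5 and 6 to it. With probability at least $1/2$, its output has $\norm{\nabla f(\bar x)}^2\ge64\eps/16=4\eps$. Hence $\E\norm{\nabla f(\bar x)}^2\ge2\eps$.
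\end{proof}

\section{Auxiliary Lemma}

\begin{lemma}\label{lem:bessel}
Let $(Z_k)_{k\in\mathbb Z}$ be a sequence in a Hilbert space with finitely many nonzero increments. Then
\[
\sum_{j\ge0}\sum_{m\in\mathbb Z}2^{-j}\big\|Z_{m2^j}-2Z_{(m-1)2^j}+Z_{(m-2)2^j}\big\|^2\le50\sum_k\norm{Z_k-Z_{k-1}}^2.
\]
\end{lemma}

\begin{proof}
Define the slopes $s_j(m):=2^{-j}(Z_{m2^j}-Z_{(m-1)2^j})$ and their differences $d_j(m):=s_j(m)-s_j(m-1)$. Put
\[
Q_j:=2^j\sum_m\norm{s_j(m)}^2,\qquad A_j^2:=2^j\sum_m\norm{d_j(m)}^2,\qquad E_j^2:=2^j\sum_m\norm{d_j(2m)}^2.
\]
The left side of the lemma is $\mathcal A^2:=\sum_jA_j^2$. It is finite, because $Z$ is bounded and, for large $j$, only a bounded number of the $d_j(m)$ are nonzero.

We have $s_{j+1}(m)=\frac12(s_j(2m)+s_j(2m-1))$. The parallelogram law gives $Q_j=Q_{j+1}+E_j^2/2$, and hence $\sum_jE_j^2\le2Q_0$. The odd differences satisfy
\[
d_j(2m+1)=d_{j+1}(m+1)-\tfrac12\big(d_j(2m)+d_j(2m+2)\big).
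\]
So $d_j$ is a sum of two sequences. The first has the entries of $d_{j+1}$ at the odd places and zeros at the even places. The second has $d_j(2m)$ at the even places and the negated averages of neighboring such entries at the odd places. The triangle inequality gives
\[
A_j\le A_{j+1}/\sqrt2+\sqrt2E_j.
\]
Taking the $\ell_2$ norm over $j$, we get $\mathcal A\le\mathcal A/\sqrt2+2\sqrt{Q_0}$. Therefore $\mathcal A^2\le4Q_0/(1-1/\sqrt2)^2\le50Q_0$.
\end{proof}

\section{Proof of Examples}\label{sec:examples}

\begin{proof}[Proof of Example~\ref{ex:fixed}]
Here $N(s,b)=s+\tau(b)$, so the upper bound follows from \eqref{eq:budget}. For the lower bound, fix $b\le\sigma^2/\eps$ and put $x=(\Delta/\eps)/(1/L+\sqrt b/\delta)$. Using $\flr x$ batches of size $b$ gives
\[
T(\eps)\ge\tau(\sigma^2/\eps)+\flr x\tau(b)\ge\max\{\tau(\sigma^2/\eps),\,x\tau(b)\}.
\]
For $n$ workers of power $1$, substitute $\tau(b)=\flr{b/n}+1$.
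\end{proof}

\begin{proof}[Proof of Example~\ref{ex:ruler}]
For $j\le h$, any $2^j+1$ consecutive rounds supply more than $4^j$ samples. Thus $N(s,b)-s=O(1+\sqrt b)$ for integer $s$ and $b\le C4^h$. This gives $T(\eps/C)=O(2^h+Q)=O(Q)$. Batches of size $0$ give $T(C\eps)\ge Q/C$. Now use \eqref{eq:main}.

For the comparison, let $4^j\le B<4^{j+1}$ with $j\le h$. The rounds strictly between two consecutive multiples of $2^j$ supply $2^{j-1}(2^j-1)<B$ samples. So each batch of $B$ samples uses a round whose index is divisible by $2^j$, and $k$ successive batches take at least $k\sqrt B/2$ rounds. Batches with more than $4^h$ samples are no faster than those with $4^h$.

The guarantee for momentum variance reduction with batch size $B$ requires order $Q(1+2^h/B)$ iterations, and $(1+2^h/B)\sqrt B\ge2^{h/2}$. \algname{PAGE} also takes a batch of order $4^h$ with probability $p$, and its guarantee requires order $Q(1+(pB)^{-1/2})$ iterations. Here
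\[
(1+(pB)^{-1/2})(\sqrt B+p2^h)\ge p^{-1/2}+p2^h\ge2^{h/3}.
\]
\algname{Rennala SGD} uses order $Q$ batches of size $4^h$.
\end{proof}

\begin{proof}[Proof of Example~\ref{ex:order}]
In each period, the last $2^{2h/3}$ rounds are those with $n_r\ge4^{h/3}$. The earlier rounds supply $\sum_{j<h/3}2^{h-j-1}4^j<2^{4h/3}$ samples in total. So one batch of size $2^{4h/3}$, followed by $2^{2h/3}$ batches of size $0$, leads from the start of a period at least to its end. These batches cost at most $3\cdot2^{2h/3}/L$, and $2^{4h/3}\le4^h/C$ for large $h$. Repeating them and using the monotonicity of $N$, we get
\[
T(C\eps)\ge2^h\Big\lfloor\frac Q{3C\,2^{2h/3}}\Big\rfloor=\Omega(Q\,2^{h/3}).
\]
For $\delta=\infty$, both sides of \eqref{eq:main} are times needed to collect $\Theta(Q)$ batches of size $\Theta(4^h)$. In either order a period supplies between $4^h$ and $\frac32\cdot4^h$ samples, so these times are $\Theta(Q\,2^h)$.
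\end{proof}

\end{document}
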